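# Optimal convergence rates for the iterates of a first-order interior-point method for quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the first-order interior-point method of Tseng, Bomze and Schachinger, with scaling exponent $\gamma>0$, on possibly nonconvex and degenerate quadratic programs. We assume that the initial superlevel set is bounded and that the trial stepsizes of the Armijo rule are bounded above and away from zero. The iterates then converge for every $\gamma$. Their distance to the limit is $O(k^{-1/(2\gamma)})$ for $\gamma\le\frac12$, $O(k^{-(1-\gamma)/\gamma})$ for $\frac12<\gamma<1$, $O(1/\log k)$ for $\gamma=1$, and $O(k^{-(2\gamma-2)/(2\gamma-1)^2})$ for $\gamma>1$. None of these orders can be improved. For $\gamma>\frac12$ the limit is stationary and the dual estimates converge. For every $\gamma\ge1$, convergence can fail if the trial stepsizes are unbounded.

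**Keywords** Nonconvex quadratic programming · Affine scaling · Replicator dynamics · Degeneracy · Convergence rate

**Mathematics Subject Classification** 65K05 · 90C20 · 90C26 · 90C51

## 1 Introduction

We are concerned with the quadratic program
$$\max_{x\in\Lambda}\ f(x)=\tfrac12x^\top Qx+c_0^\top x,\qquad \Lambda=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},\tag{1}$$
where $Q$ is any symmetric matrix, $A$ has full row rank, and $\Lambda$ contains a positive vector. We write $X=\operatorname{Diag}(x)$, $\operatorname{supp}x=\{j\mid x_j\ne0\}$, and $x_J$ for the subvector indexed by $J$. The norm $\|\cdot\|$ is Euclidean.

Tseng, Bomze and Schachinger [16] proposed the method
$$x^{k+1}=x^k+\alpha^kd^k,\qquad d^k=(X^k)^{2\gamma}r(x^k),\qquad 0<x^0\in\Lambda,\tag{2}$$
where $\gamma>0$ and
$$r(x)=\nabla f(x)-A^\top(AX^{2\gamma}A^\top)^{-1}AX^{2\gamma}\nabla f(x).$$
It contains replicator dynamics with line search ($\gamma=\frac12$) and the first-order form of Dikin's affine scaling [6] ($\gamma=1$). For linear $f$ it was studied by Saigal [11].

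For Armijo stepsizes, [16, Theorem 2] gives a sublinear rate for the objective values. When $\gamma<1$, it also shows that the iterates converge at the rate $O(k^{-(1-\gamma)/(2\gamma)})$, which extends a result of Lyubich et al. [9], and that the limit is stationary under primal nondegeneracy. It gives no iterate convergence for $\gamma\ge1$, and the case $\gamma=1$ is posed there as an open question.

Bomze et al. [3] extended the method to general barrier kernels. Their stationarity theorem needs convexity, isolation or strict complementarity. Chen and So [5] and Chen, Fan and So [4] proved iterate convergence of the related Bregman proximal methods for subanalytic objectives, using a scaled Kurdyka–Łojasiewicz inequality. That inequality is established for kernels with closed domain, which correspond to $\frac12\le\gamma<1$, and it fails for the logarithmic kernel [4, Example 2]. Continuous trajectories for convex programs are treated in [2,10]. For second-order affine scaling on quadratic programs, see Sun [13] for the convex case and Tseng [15] for a nonconvex class with box constraints.

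We determine the worst-case order of convergence of the iterates for every $\gamma$. We keep the hypotheses of [16, Theorem 2(a)] and add an upper bound on the trial stepsizes, as in [16, Theorem 1(c)]. Our main result, Theorem 2, is that $\|x^k-\bar x\|=O(\varepsilon(k))$ for some $\bar x$, where
$$\varepsilon(t)=\begin{cases}t^{-1/(2\gamma)}&\text{if }0<\gamma\le\frac12,\\ t^{-(1-\gamma)/\gamma}&\text{if }\frac12<\gamma<1,\\ 1/\log t&\text{if }\gamma=1,\\ t^{-(2\gamma-2)/(2\gamma-1)^2}&\text{if }\gamma>1.\end{cases}\tag{3}$$
For $\gamma<1$ this multiplies the exponent of [16] by $\min\{2,1/(1-\gamma)\}$. On the way we show that, for $\gamma>\frac12$, the limit is stationary and $\{r(x^k)\}$ converges, with no nondegeneracy assumption (Theorem 1). Section 6 shows that (3) is optimal for each $\gamma$, and that the upper bound on the trial stepsizes cannot be dropped when $\gamma\ge1$.

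The main tool is a maximum principle. Near each cluster point, a certain linear functional of the accumulated dual estimates cannot have a strict interior maximum in time. We apply this at an extremal cluster point, first of the iterates and then of their rescalings about the limit.

## 2 Properties of the scaled projection

For $u\in\mathbb R^n$ let $[u]=u+\operatorname{range}A^\top$. Given $x>0$, put $W=X^{2\gamma}$ and
$$\tilde u=u-A^\top(AWA^\top)^{-1}AWu,\qquad N(u)=\tilde u^\top W\tilde u=\min_{v\in[u]}v^\top Wv .$$
Since $AW\tilde u=0$, the number $(W\tilde u)^\top v$ depends only on $[u]$ and $[v]$, and is symmetric in $u,v$. In later sections these objects are evaluated at $x=x^k$.

Part (a) of the next lemma is the bound of Dikin, Stewart [12] and Todd [14]. Part (b) is due to Tseng and Luo [17].

**Lemma 1** *The following hold with constants independent of $x>0$.*

*(a) $\|\tilde u\|\le C\|u\|$ for all $u$.*

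*(b) For each $u$ there is $C_u$ such that $\|W\tilde u\|\le C_uN(u)$.*

*(c) Let $a\in\mathbb R^n$ and $u=Qa$. There is $\epsilon_a>0$ such that, for any $\bar x$ and $R>0$ with $\|(x-\bar x)/R-a\|\le\epsilon_a$, the direction $d=Wr(x)$ satisfies*
$$u^\top d\ge\tfrac R2N(u)+(W\tilde u)^\top\nabla f(\bar x).$$

*Proof* For (a), see [12,14].

(b) Consider the closed cone of all $z\in\ker A$ such that $\tilde u_jz_j\ge0$ for all $j$ and $z_j=0$ whenever $\tilde u_j=0$. It contains $W\tilde u$, and its nonzero elements satisfy $u^\top z=\sum_j|\tilde u_jz_j|>0$. By compactness, $\|z\|\le Cu^\top z$ on the cone. Only finitely many cones occur as $x$ varies.

(c) We have $u^\top d=(W\tilde u)^\top\nabla f(x)$ and $\nabla f(x)=\nabla f(\bar x)+Ru+Q(x-\bar x-Ra)$. Apply (b), with $C_u\|Q\|\epsilon_a\le\frac12$. □

For disjoint index sets $F,J$, define the affine sets
$$\mathcal M=\{(x,s)\mid Ax=b,\ s\in[-\nabla f(x)]\},$$
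$$\Sigma_{F,J}=\{(z,v)\in\mathcal M\mid \operatorname{supp}z\subseteq F,\ \operatorname{supp}v\subseteq J\}.$$
A *direction* of $\Sigma_{F,J}$ is a difference of two of its points.

**Lemma 2** *For $(x,s),(z,v)\in\mathcal M$,*
$$f(z)-f(x)=\tfrac12(s+v)^\top(x-z).\tag{4}$$
*Hence $f$ is constant on $\Sigma_{F,J}$, and $a^\top s=\hat a^\top x$ for every direction $(a,\hat a)$ of $\Sigma_{F,J}$ and every $(x,s)\in\mathcal M$.*

*Proof* For quadratic $f$ we have $f(z)-f(x)=\frac12(\nabla f(x)+\nabla f(z))^\top(z-x)$. Since $A(z-x)=0$, this is (4). The right side of (4) vanishes if both points lie in $\Sigma_{F,J}$. For the last claim, write (4) for two points $(z,v)$ of $\Sigma_{F,J}$ and subtract. □

## 3 Stepsize rule and basic estimates

Fix $\beta,\sigma\in(0,1)$. The Armijo rule starts from a trial stepsize $\alpha_0^k>0$ with $x^k+\alpha_0^kd^k>0$. It takes for $\alpha^k$ the largest $\alpha\in\{\alpha_0^k\beta^l\}_{l\ge0}$ such that $f(x^k+\alpha d^k)\ge f(x^k)+\sigma\alpha\nabla f(x^k)^\top d^k$.

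**Assumption 1** *The set $\{x\in\Lambda\mid f(x)\ge f(x^0)\}$ is bounded, and $\{x^k\}$ is generated by (2) with the Armijo rule and $0<\inf_k\alpha_0^k\le\sup_k\alpha_0^k<\infty$.*

For $\gamma\ge\frac12$ such trial stepsizes always exist, because $d_j^k/x_j^k$ is bounded by Lemma 1(a); compare [3, Lemma 4.3]. For $\gamma<\frac12$ the lower bound is a real restriction, as it is in [16]. Assumption 1 is in force everywhere except in Sect. 6.

Put
$$\theta=2\gamma-1,\qquad s^k=-r(x^k),\qquad \eta^k=(X^k)^\gamma s^k,$$
$$\Delta^k=\lim_{l}f(x^l)-f(x^k),\qquad t^k=2+\sum_{l<k}\alpha^l.$$
Below, $C$ and $c$ denote positive constants that may change from line to line. By [16, Theorem 1(a),(d)], the iterates are positive and bounded, and $\inf_k\alpha^k>0$. Thus $t^k\asymp k$ and
$$\|\eta^k\|^2\le C(\Delta^k-\Delta^{k+1}).\tag{5}$$
The pairs $(x^k,s^k)\in\mathcal M$ are bounded by Lemma 1(a). Also $\eta^k\to0$ and $x^{k+1}-x^k=O(\|\eta^k\|)$. We disregard the trivial case in which some $\eta^k$ vanishes and the sequence stops.

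The next lemma follows the error-bound argument of [16], retaining the leading term.

**Lemma 3** *Let $\bar\gamma=\max\{\gamma,\theta\}$.*

*(a) $\Delta^k=O(k^{-1/\bar\gamma})$.*

*(b) If $\gamma\ge1$, then $\Delta^k=(x^k)^\top s^k+O(\|\eta^k\|^{2/(1+\gamma)})$.*

*(c) If $\gamma<1$, then $\sum_{l\ge k}\|\eta^l\|=O(k^{-(1-\gamma)/(2\gamma)})$.*

*Proof* Omit the superscript $k$. Let $J=\{j\mid x_j\le|s_j|\}$ and $F=J^c$, so that $\|(x_J,s_F)\|=O(\|\eta\|^{1/(1+\gamma)})$. For large $k$, the set $J$ is one that occurs infinitely often. Then $\Sigma_{F,J}$ contains a cluster point of $\{(x^k,s^k)\}$, and $f=\lim_l f(x^l)$ on it. This affine set has a point $(z,v)$ within $C\|(x_J,s_F)\|$ of $(x,s)$. By (4),
$$\Delta-\sum_{j\in J}x_js_j=\tfrac12\sum_{j\in J}(v_j-s_j)x_j+\tfrac12\sum_{j\in F}s_j(x_j-z_j)=O(\|\eta\|^{2/(1+\gamma)}).$$
The inequality $|x_js_j|\le|\eta_j|^{2/(1+\gamma)}$ holds on $F$ if $\gamma\ge1$, which gives (b), and it holds on $J$ if $\gamma<1$. For $\gamma\ge1$ we also have $x_js_j=O(|\eta_j|^{1/\gamma})$.

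In all cases, therefore, $\Delta^{1+\bar\gamma}\le C\|\eta\|^2$. By (5), $(\Delta^k)^{-\bar\gamma}$ grows by at least a constant per step, which gives (a). For $\gamma<1$,
$$\|\eta^k\|\le C\frac{\Delta^k-\Delta^{k+1}}{(\Delta^k)^{(1+\gamma)/2}}\le C\big((\Delta^k)^{(1-\gamma)/2}-(\Delta^{k+1})^{(1-\gamma)/2}\big),$$
and summation gives (c). □

For $\gamma>\frac12$ define
$$y_j^k=(x_j^k)^{-\theta}/\theta,\qquad w^k=y^k/t^k,\qquad \mu^k=(t^k)^{-1-1/\theta}.$$
Then
$$x_j^k=(\theta t^kw_j^k)^{-1/\theta},\qquad W_{jj}=\mu^k(\theta w_j^k)^{-1-1/\theta}.\tag{6}$$
We have $x_j^{k+1}=x_j^k(1-\rho_j^k)$, where $\rho_j^k=\alpha^k(x_j^k)^\theta s_j^k\to0$. Expanding the convex function $(1-\rho)^{-\theta}$ gives
$$y^{k+1}=y^k+\alpha^ks^k+e^k,\qquad 0\le e_j^k\le Cy_j^k(\rho_j^k)^2\le C(\eta_j^k)^2/x_j^k,\qquad e^k\to0.\tag{7}$$
Thus $w^k$ is, up to $o(1)$, an ergodic average of the dual estimates, of the kind used in [13]. It is bounded, and
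$$w^{k+1}-w^k=\big(\alpha^k(s^k-w^k)+e^k\big)/t^{k+1}.\tag{8}$$

Now let $\gamma\ge1$, so that $\rho^k=O(\|\eta^k\|)$. By (5)–(7) and Lemma 3(a), on each *block* $\{k\mid T\le t^k<2T\}$ we have
$$\sum\|\eta^k\|^2\le CT^{-1/\theta},\qquad \sum e_j^k\le C\max(w_j^k)^{1/\theta}.\tag{9}$$
In particular, $\sum_{l<k}e_j^l$ is $O(\log t^k)$, and it is $o(\log t^k)$ if $w_j^k\to0$.

## 4 Convergence of the iterates and dual estimates

We first prove convergence without a rate. The description of the dual limit as a center is known for linear programs [1,11].

**Theorem 1** *Under Assumption 1, the following hold.*

*(a) For every $\gamma>0$, $\{x^k\}$ converges to a point $\bar x$.*

*(b) If $\gamma>\frac12$, then $\bar x$ is stationary for (1); that is, the set $\mathcal S=\{v\ge0\mid(\bar x,v)\in\mathcal M,\ \bar x^\top v=0\}$ is nonempty. Both $\{s^k\}$ and $\{w^k\}$ converge to the unique $\bar v\in\mathcal S$ such that*
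$$\operatorname{supp}v\subseteq\operatorname{supp}\bar v\quad\text{and}\quad\sum_{j\in\operatorname{supp}\bar v}(v_j-\bar v_j)\bar v_j^{-1/\theta}=0\qquad\forall v\in\mathcal S.\tag{10}$$

*Proof* (a) For $\gamma<1$ this follows from Lemma 3(c). Let $\gamma\ge1$, and let $\Omega$ be the set of cluster points of $\{x^k\}$. In Appendix A we prove that
$$w^k\to\bar v,\quad\text{where }(\bar x,\bar v)\in\mathcal M\text{ for some }\bar x\in\Omega.\tag{11}$$
Let $J=\operatorname{supp}\bar v$. By (6), every point of $\Omega$ vanishes on $J$.

*Step 1: local monotonicity.* Fix $z\in\Omega$ and put $a=z-\bar x$, $u=Qa$ and $\ell^k=-a^\top s^k$. Since $a^\top\bar v=0$,
$$\ell^k=a^\top\nabla f(x^k)=u^\top(x^k-\bar x).$$
We claim that $\ell^{k+1}\ge\ell^k$ for all large $k$ with $\|x^k-z\|\le\epsilon_a$. By Lemma 1(c) with $R=1$, it suffices to show that $\frac12N(u)\ge\tilde u^\top W\bar v$ for large $k$.

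Suppose this fails infinitely often. Then $0\notin[u]$, and along these indices the Cauchy–Schwarz inequality gives $N(u)\le4\bar v^\top W\bar v=O(\mu^k)$. By (6), a subsequence of the vectors $\tilde u$ tends to a nonzero $u^0\in[u]$ supported on $J$. Dividing the failed inequality by $\mu^k$ and passing to the limit, we get $\sum_Ju_j^0\bar v_j^{-1/\theta}>0$. Hence
$$\ell^k=(u^0)^\top x^k\ge c(t^k)^{-1/\theta}$$
for all large $k$, and so $\sum_{l<k}\alpha^l\ell^l\ge c\log t^k-C$. On the other hand, (7) and (9) give
$$\sum_{l<k}\alpha^l\ell^l\le\bar x^\top y^k+z^\top y^0+\sum_{l<k}z^\top e^l=\bar x^\top y^k+o(\log t^k).$$
As $\bar x^\top y^k$ is bounded along a subsequence with $x^k\to\bar x$, this is a contradiction.

*Step 2: an extremal cluster point.* Let $\varphi$ be a primitive of $\tau^{-\theta}$, with $\varphi(0)=-\infty$. Differentiation in $\tau'$ shows that
$$\varphi(\tau')-\varphi(\tau)\ge\tau\big(\tau^{-\theta}-(\tau')^{-\theta}\big)/\theta\qquad(\tau,\tau'>0),\tag{12}$$
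with equality only for $\tau'=\tau$.

Suppose $x^k\not\to\bar x$. Then there are $\epsilon_0>0$ and disjoint finite integer intervals $I_1<I_2<\cdots$ such that the iterates at their endpoints tend to $\bar x$, while each $I_i$ contains an index with $\|x^k-\bar x\|\ge\epsilon_0$. Put
$$G^k=\sum_{l<k}\alpha^l\bar x^\top s^l,\qquad \psi^k=G^k-\max_{l\in I_i}G^l\quad(k\in I_i).$$
The finite cluster points of $(x^k,\psi^k)$ form a nonempty closed subset of $\Omega\times(-\infty,0]$. Let $E$ be maximal under inclusion among the supports of their first components. The function $\psi+\sum_{j\in E}\varphi(z_j)$ attains a finite maximum on this set, say at $(z,\psi)$, and $\operatorname{supp}z=E$. After passing to a subsequence, $(x^{k_i},\psi^{k_i})\to(z,\psi)$ with $k_i\in I_i$.

Define $\ell^k$ for this $z$, and let $H^k=\sum_{l<k}\alpha^l\ell^l$. Take $\epsilon>0$ with $2\epsilon$ smaller than $\epsilon_0$, $\epsilon_a$, each $z_j$ with $j\in E$, and $\|z-\bar x\|$ if $z\ne\bar x$. Call the nearest index on either side of $k_i$ with $\|x^k-z\|\ge\epsilon$ an *exit*.

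If $z\ne\bar x$, both exits lie in $I_i$ for large $i$. By Step 1, $\ell^k$ is nondecreasing between them, so one exit $k_i'$ satisfies $H^{k_i'}\ge H^{k_i}$. If $z=\bar x$, then $H\equiv0$ and at least one exit lies in $I_i$; call it $k_i'$.

Between $k_i$ and $k_i'$ the coordinates in $E$ stay away from zero, so the sum of the errors $e_E^k$ over this range tends to zero. Therefore
$$\psi^{k_i'}-\psi^{k_i}\ge z^\top(y^{k_i'}-y^{k_i})-o(1).$$
It follows that $(x^{k_i'},\psi^{k_i'})$ has a finite cluster point $(z',\psi')$ with $\|z'-z\|=\epsilon$. Its support contains $E$ and hence equals $E$. By (12),
$$\psi'+\sum_{j\in E}\varphi(z_j')>\psi+\sum_{j\in E}\varphi(z_j),$$
which contradicts maximality.

(b) By (7) and $x^k\to\bar x$, every cluster point $\bar v$ of $\{w^k\}$ lies in $\mathcal S$. For $v\in\mathcal S$, Lemma 2 gives $(v-\bar v)^\top x^k=0$, that is,
$$\sum_j(v_j-\bar v_j)(w_j^k)^{-1/\theta}=0.\tag{13}$$
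Along a subsequence with $w^k\to\bar v$, the sum $\sum_j\bar v_j(w_j^k)^{-1/\theta}$ is bounded. Since $v\ge0$, (13) yields (10) in the limit. At most one point of $\mathcal S$ satisfies (10), because $\tau^{-1/\theta}$ is strictly decreasing. Thus $w^k\to\bar v$. Let $J=\operatorname{supp}\bar v$.

Let $\hat s^k$ minimize $s^\top Ws$ over $[\bar v]$. By Lemma 1(a), $s^k-\hat s^k\to0$. Since $(\hat s^k)^\top W\hat s^k\le\bar v^\top W\bar v$, (6) shows that any cluster point $\hat s$ is supported on $J$ and satisfies
$$\sum_{j\in J}\bar v_j^{-1-1/\theta}(\hat s_j^2-\bar v_j^2)\le0.$$
Moreover $\bar v+\tau(\hat s-\bar v)\in\mathcal S$ for small $\tau$. By (10), the last sum therefore equals $\sum_J\bar v_j^{-1-1/\theta}(\hat s_j-\bar v_j)^2$. Hence $\hat s=\bar v$. □

## 5 Rate of convergence of the iterates

We now repeat the extremal argument after magnifying the iterates about their limit. The pattern of rescaling at a worst point and then comparing with a barrier is borrowed from regularity theory for differential equations.

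**Theorem 2** *Let Assumption 1 hold, let $\gamma>0$, and let $\varepsilon$ be given by (3). There is a constant $C$, depending on the generated sequence, such that*
$$\|x^k-\bar x\|\le C\varepsilon(k)\qquad\forall k\ge2.$$

*Proof* Put $\delta^k=x^k-\bar x$, $\bar g=\nabla f(\bar x)$ and $F=\operatorname{supp}\bar x$. If $\gamma\ge1$, let $J=\operatorname{supp}\bar v$ and $D=(F\cup J)^c$. If $\gamma<1$, let $J=F^c$ and $D=\emptyset$. Suppose that $\|\delta^k\|/\varepsilon(t^k)$ is unbounded.

*Step 1: rescaling.* For $i=1,2,\dots$, let $\bar k_i$ maximize $\|\delta^k\|/(\varepsilon(t^k)+1/i)$ over $k$. The maxima exist because $\delta^k\to0$, and they tend to infinity. Suppressing the dependence on $i$, put
$$R=\|\delta^{\bar k_i}\|,\qquad a^k=\delta^k/R,\qquad\chi(t)=\varepsilon(t)/\varepsilon(t^{\bar k_i}),\qquad\chi^k=\chi(t^k).$$
Let $\mathcal N_i=\{k\mid\chi^k\le2\}$. In estimates that involve $i$, the symbols $O$ and $o$ refer to $i\to\infty$ and are uniform on $\mathcal N_i$. We have $R\to0$, $\min\mathcal N_i\to\infty$, and
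$$\varepsilon(t^k)=o(R)\ \text{ on }\mathcal N_i,\qquad\|a^k\|\le\max\{1,\chi^k\}\ \text{ for all }k\ge0.\tag{14}$$

*Step 2: estimates at scale $R$.* We show that, on $\mathcal N_i$,
$$\Delta^k=o(R),\qquad x_J^k=o(R),\qquad\eta^k=o(R).\tag{15}$$
The first estimate follows from Lemma 3(a).

Let $\gamma<1$. Then $\eta^k=O(k^{-1/(2\gamma)})$ by (5). Also
$$|(x_j^{k+1})^{1-\gamma}-(x_j^k)^{1-\gamma}|\le(x_j^k)^{-\gamma}|x_j^{k+1}-x_j^k|=\alpha^k|\eta_j^k|,$$
so Lemma 3(c) gives $x_J^k=O(k^{-1/(2\gamma)})$. This proves (15) in this case.

Let $\gamma\ge1$. Then $x_J^k=O(k^{-1/\theta})=o(R)$. As $x_D^k=O(R)$ and $s_D^k\to0$, we have $\eta_j^k=o(R)$ for all $j\notin F$. Also $\|\eta^k\|\le\|(X^k)^\gamma(\bar v-Q\delta^k)\|=O(R)$. These bounds persist within any fixed distance of $\mathcal N_i$.

Apply (4) and (5) to indices $l<l'$ at a fixed distance from each other. The ratios of corresponding coordinates of these iterates tend to one, so the coordinates outside $F$ contribute $o(R^2)$ to (4). Hence
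$$\sum_{k=l}^{l'-1}\|\eta^k\|^2\le CR\big(\|\eta^l\|+\|\eta^{l'}\|\big)+o(R^2),$$
with $C$ independent of $l'-l$. For $k_i\in\mathcal N_i$, any termwise subsequential limit $(\zeta_q)_{q\in\mathbb Z}$ of $\|\eta^{k_i+q}\|/R$ is thus bounded and satisfies $\sum_{q=l}^{l'-1}\zeta_q^2\le C(\zeta_l+\zeta_{l'})$. It is square summable, so it tends to zero at both ends, so it vanishes. This proves (15).

For $\gamma\ge1$ we also need
$$w^k-\bar v=O(R).\tag{16}$$
By (14), $(t^k)^{-1}\sum_{l<k}\alpha^l\|\delta^l\|=O(R)$. Since $s^l\in[\bar v-Q\delta^l]$, (7) and (9) place $w^k$ within $O(R)$ of $[\bar v]$. Moreover $w^k\ge0$ and $w_F^k=O(1/k)$. Hoffman's bound [7] says that the distance to a nonempty polyhedron is at most a constant times the residual of its defining system. It yields $v\in\mathcal S$ with $w^k-v=O(R)$. Subtracting (10) from (13) gives $\|w_J^k-\bar v_J\|^2\le CR\|w_J^k-\bar v_J\|$. As $v$ is supported on $J$, (16) follows.

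For any $\gamma$, let $\mathcal K$ be the compact set of subsequential limits of $(a^{k_i},\chi^{k_i})$ with $k_i\in\mathcal N_i$. It contains a point $(a^\sharp,1)$ with $\|a^\sharp\|=1$. Every $(a,\chi)\in\mathcal K$ satisfies $Aa=0$, $a_J=0$, $a_D\ge0$ and $a^\top\bar g=0$. By (15), $a^{k+1}-a^k=o(1)$.

Put $\langle a,a'\rangle=\sum_{j\in F}\bar x_j^{-2\gamma}a_ja_j'$ and $|a|^2=\langle a,a\rangle$. If $\phi$ is a primitive of $\tau^{-2\gamma}$ and $j\in F$, then $\phi(x_j^{l+1})-\phi(x_j^l)=-\alpha^ls_j^l+O(\|\eta^l\|^2)$. Sum this and expand $\phi$ at $\bar x_j$. For fixed $a$ supported on $F$ and $k<k'$ in $\mathcal N_i$, we obtain
$$-\sum_{l=k}^{k'-1}\alpha^la^\top s^l=R\langle a,a^{k'}-a^k\rangle+o(R).\tag{17}$$

*Step 3: a maximum principle.* Fix $\lambda>0$ and $p\ge1$. Let $g$ be one of the positive decreasing functions
$$g_1=-\lambda R\,(\chi^p)',\qquad g_2=-\lambda R^{-\theta}\chi',$$
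where $g_2$ is allowed only for $\gamma\ge1$. Fix $(a,\chi)\in\mathcal K$ and put
$$u=Qa,\qquad\ell^k=-a^\top s^k=u^\top\delta^k,\qquad H^k=\sum_{l<k}\alpha^l\big(\ell^l+g(t^l)\big).$$
We claim that, uniformly over finite intervals $I\subseteq\mathcal N_i$ on which $\|a^k-a\|\le\epsilon_a$,
$$\max_{k\in I}H^k\le\max\{H^{\min I},H^{\max I}\}+o(R).\tag{18}$$
If $0\in[u]$, then $\ell^k=0$ and (18) is clear. So let $0\notin[u]$. On $I$, Lemma 1(c) gives
$$\ell^{k+1}-\ell^k\ge\alpha^k\big(\tfrac R2N(u)+(W\tilde u)^\top\bar g\big).\tag{19}$$

*Case (i): $\gamma<1$.* Since $s_F^k=o(R)$, both $[\bar g]$ and $[u]$ contain vectors that vanish on $F$. For any fixed $v$ with this property and all large $k$,
$$N(v)\ge c|v^\top\delta^k|^{2\gamma}.\tag{20}$$
To see this, let $\zeta\ge0$ be least such that $[v]$ contains a vector supported on $\{j\mid x_j^k\le\zeta\}$. For large $k$ this index set misses $F$, so $|v^\top\delta^k|\le C\zeta$. If $\zeta>0$, every vector of $[v]$ has a component of modulus at least $c$ in $\{j\mid x_j^k\ge\zeta\}$, so $N(v)\ge c\zeta^{2\gamma}$. The constants are uniform because there are finitely many index sets.

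Let $\pi^k=-\bar g^\top\delta^k$. By Lemma 1(b) and (20), for large $k$,
$$\pi^k-\pi^{k+1}\ge\tfrac12\alpha^kN(\bar g)\ge c|\pi^k|^{2\gamma}\ge c|\pi^k|^{1+\gamma}.$$
As $\pi^k\to0$, this gives $0\le\pi^k=O(k^{-1/\gamma})$, and so $\sum_{k\in\mathcal N_i}\pi^k=o(R)$. Lemma 1(b) also gives $|(W\tilde u)^\top\bar g|\le CN(\bar g)$. Thus, for a large constant $C_1$, (19) and (20) show that $\hat\ell^k=\ell^k-C_1\pi^k$ satisfies
$$\hat\ell^{k+1}-\hat\ell^k\ge cR|\hat\ell^k|^{2\gamma}\qquad(k\in I).\tag{21}$$
Replacing $\ell$ by $\hat\ell$ changes differences of $H$ on $\mathcal N_i$ by $o(R)$.

Let $T=\min_{k\in\mathcal N_i}t^k$, and choose $C_2$ with $g(t^k)\le C_2R/T$ on $\mathcal N_i$. Fix $k\in I$. If $\hat\ell^k\le-C_2R/T$, then $\hat\ell^l+g(t^l)\le0$ for all earlier $l\in I$, so $H^{\min I}\ge H^k-o(R)$.

Otherwise, consider the indices $l\ge k$ in $I$ with $\hat\ell^l<0$. By (21), they satisfy $|\hat\ell^l|\le C|\hat\ell^l|^{1-2\gamma}(\hat\ell^{l+1}-\hat\ell^l)/R$. Summing over all but the last of them, and bounding the last directly, gives
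$$\sum|\hat\ell^l|\le C(R/T)^{2-2\gamma}/R+CR/T=o(R),$$
because $T^{-(1-\gamma)/\gamma}=o(R)$. Hence $H^{\max I}\ge H^k-o(R)$.

In the two remaining cases we show that, on $I$ and for large $i$,
$$\ell^k+g(t^k)\ge0\quad\Longrightarrow\quad\ell^{k+1}+g(t^{k+1})\ge0.\tag{22}$$
This implies (18). Write $t=t^k$ and $\mu=\mu^k$. We have $(W\tilde u)^\top\bar g=-\tilde u^\top W\bar v$ and $g'=O(g/t)$. Also $\chi'=O(1/t)$ if $\theta>1$, and $\chi'=O(1/(t\log t))$ if $\theta=1$. By (6) and (16),
$$W_{jj}\asymp\mu\quad(j\in J),\qquad W_{jj}\ge c\mu R^{-1-1/\theta}\quad(j\notin J).\tag{23}$$

*Case (ii): $\gamma\ge1$ and no vector of $[u]$ is supported on $J$.* Then $N(u)\ge c\mu R^{-1-1/\theta}$, whereas $\tilde u^\top W\bar v=O(\mu)$. So (19) gives $\ell^{k+1}-\ell^k\ge c\mu R^{-1/\theta}$. On the other hand,
$$g/t\le CR^{-\theta}|\chi'|/t=o(\mu R^{-1/\theta}).$$
This is immediate for $\theta=1$. For $\theta>1$ it follows from $tR^{1+\theta}\to\infty$, a consequence of (14). Hence (22) holds.

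*Case (iii): $\gamma\ge1$ and some $u^0\in[u]$ is supported on $J$.* Put $\xi_j=(\theta\bar v_j)^{-1/\theta}$ for $j\in J$. Since $\ell^k=(u^0)^\top x^k$, as $k\to\infty$ we have
$$\sum_{l<k}\alpha^l\ell^l=\Big(\sum_{j\in J}u_j^0\xi_j+o(1)\Big)\sum_{l<k}\alpha^l(t^l)^{-1/\theta}.$$
The last sum has exact order $\varepsilon(t^k)^{-\theta}$. By (7) and (9), the left side is $-a^\top y^k+o(\log t^k)$. Along indices in $\mathcal N_i$ with $a^k\to a$, we have $a^\top y^k=O(R^{-\theta})=o(\varepsilon(t^k)^{-\theta})$. Therefore $\sum_Ju_j^0\xi_j=0$ for every such $u^0$.

By Lemma 1(b), $\|W\tilde u\|\le CN(u)\le C\mu$. By (23), $\tilde u_j=o(R)$ for $j\notin J$, so $\tilde u$ is within $o(R)$ of some such $u^0$. For $j\in J$, a Taylor expansion of (6) at $w_j=\bar v_j$ gives
$$W_{jj}\bar v_j=(1+1/\theta)x_j^k/t-\mu\xi_j+O(\mu R^2).$$
Consequently $\tilde u^\top W\bar v=(1+1/\theta)\ell^k/t+o(\mu R)$. Since $N(u)\ge c\mu$, (19) becomes
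$$\ell^{k+1}\ge\omega^k\ell^k+c\mu R,\qquad\omega^k=1-\alpha^k(1+1/\theta)/t>0.$$
To obtain (22), it remains to check that $g(t^{k+1})\ge\omega^kg(t^k)-o(\mu R)$. For $g_1$ this follows from $g_1/t=o(\mu R)$. For $g_2$ it holds with no error term, because $g_2$ is convex and
$$-tg_2'/g_2\to1+(\theta-1)/\theta^2<1+1/\theta.$$
This completes the proof of (18).

*Step 4: choice of windows.* We construct a vector $a^0$, a function $g$ as in Step 3, finite intervals $I_i\subseteq\mathcal N_i$, and numbers $\psi^k\le0$ for $k\in I_i$ such that
$$R(\psi^{k+1}-\psi^k)=\alpha^k\big(g(t^k)-(a^0)^\top s^k\big).\tag{24}$$
They will have the following property.

(P) On the set of finite subsequential limits of $(a^{k_i},\psi^{k_i})$ with $k_i\in I_i$, the function $\Phi(a,\psi)=\psi+\frac12|a-a^0|^2$ attains its maximum. No maximizer is a limit along endpoints of the $I_i$, and at every maximizer $a-a^0$ is supported on $F$.

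Suppose first that $a_D=0$ at all points of $\mathcal K$ with $\chi<2$. This covers $\gamma<1$. Take $a^0=0$ and $g=g_1$, with $\lambda=\frac14|a^\sharp|^2>0$ and with $p$ so large that $\lambda2^p>\frac12\max_{\mathcal K}|a|^2$. Put
$$\psi^k=-R^{-1}\sum_{l\ge k}\alpha^lg(t^l)=-\lambda(\chi^k)^p+o(1).$$
Let $I_i$ run from $\min\mathcal N_i$ to an index beyond $\bar k_i$ with $\|a^k\|\le1/i$. The maximum of $\Phi$ is at least $\lambda$. At limits along endpoints, and at all limits with $\chi=2$, we have $\Phi\le0$. Thus (P) holds.

Otherwise, let $E\ne\emptyset$ be maximal among the supports of $a_D$ at points of $\mathcal K$ with $\chi<2$. Choose $\lambda$ so large that the maximum of $\sum_{j\in E}\varphi(a_j)-\lambda\chi$ on $\mathcal K$ exceeds all its values with $\chi=2$ by at least $2$. Let $(a^0,\chi^0)$ be a maximizer, take $g=g_2$, and define
$$\Psi(a,\chi)=\sum_{j\in E}a_j^0\big((a_j^0)^{-\theta}-a_j^{-\theta}\big)/\theta-\lambda(\chi-\chi^0).$$
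By (12), $\Psi\le0$ on $\mathcal K$, and $\Psi\le-2$ where $\chi=2$. Moreover $\Psi=0$ forces $a_E=a_E^0$ and $\chi=\chi^0<2$, and hence $a_D=a_D^0$ by the maximality of $E$.

Pass to a subsequence on which $(a^0,\chi^0)$ is the limit along indices $l_i\in\mathcal N_i$. Let the endpoints of $I_i$ be the nearest indices on either side of $l_i$ with $\Psi(a^k,\chi^k)\le-1$. They exist for large $i$, because $\chi^{\min\mathcal N_i}\to2$ and, for fixed $i$, $a^k\to0$ as $k\to\infty$.

On $I_i$, $a_E^k$ stays away from zero. So $y_E^k=O(R^{-\theta})$ and $e_E^k=O(R^{-\theta}\|\eta^k\|^2)$ there. Let $G^k$ have the increments on the right of (24), with $G^{l_i}=0$. Then (7) and (17) give
$$R^\theta G^k=\Psi(a^k,\chi^k)+o(1)\qquad(k\in I_i).$$
Put $\psi^k=(G^k-\max_{I_i}G)/R$. Every limit with finite $\psi$ has $\Psi=0$, and $\psi^k\to-\infty$ along endpoints. Again (P) holds.

*Step 5: contradiction.* Let $(a,\psi)$ maximize $\Phi$ and be the limit along $k_i\in I_i$. From $k_i$, move in each direction until $\|a^k-a\|\ge\epsilon_a/2$ or an endpoint of $I_i$ is reached. By (18), one of the two stopping indices, $k_i'$, satisfies $H^{k_i'}\ge H^{k_i}-o(R)$. By (24) and (17), applied to $a-a^0$, this reads
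$$\psi^{k_i'}-\psi^{k_i}+\langle a-a^0,a^{k_i'}-a^{k_i}\rangle\ge-o(1).$$
Hence there is a finite limit $(a',\psi')$ along $k_i'$, and
$$\Phi(a',\psi')\ge\Phi(a,\psi)+\tfrac12|a'-a|^2.$$
So $(a',\psi')$ is also a maximizer, and $a_F'=a_F$. By (P), $a'=a$. But (P) also shows that $k_i'$ is eventually not an endpoint of $I_i$, so $\|a'-a\|\ge\epsilon_a/2$. This contradiction proves the theorem. □

The exponent in (3) tends to zero as $\gamma$ approaches $1$ from either side. Classical affine scaling is thus the slowest member of the family in the worst case. For $\gamma>1$ the largest exponent is $\frac14$, attained at $\gamma=\frac32$.

## 6 Sharpness of the results

The examples are posed on boxes, written in the form (1) with slack variables. They are primal nondegenerate. Under (2), a coordinate $p\in(0,1)$ moves by $\alpha^k\omega(p)\,\partial f/\partial p$, where
$$\omega(p)=\big(p^{-2\gamma}+(1-p)^{-2\gamma}\big)^{-1}.$$

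**Proposition 1** *For every $\gamma>0$ there are a problem (1) and a sequence satisfying Assumption 1 for which $\|x^k-\bar x\|$ is not $o(\varepsilon(k))$.*

*Proof* In each example a sufficiently small constant trial stepsize $\alpha$ is feasible and is always accepted.

For $\gamma\le\frac12$, take $f=-p^2/2$ on $[0,1]$. Then $p^k\downarrow0$, and $(p^k)^{-2\gamma}$ has bounded increments. So $p^k\ge c\,\varepsilon(k)$.

For $\gamma\ge1$, take $f=-p(1+q)$ on $[0,1]^2$. Then $p^k\asymp k^{-1/\theta}$ and $q^{k+1}=q^k-\alpha\omega(q^k)p^k$. Since $\sum_kp^k=\infty$, we have $q^k\downarrow0$. Also $(q^k)^{-\theta}\le C\sum_{l\le k}p^l\le C\varepsilon(k)^{-\theta}$.

For $\frac12<\gamma<1$, take $f=-pu$ on $[0,1]\times[-\frac12,\frac12]$, so that
$$p^{k+1}=p^k-\alpha\omega(p^k)u^k,\qquad u^{k+1}=u^k-\alpha\omega(\tfrac12+u^k)p^k.$$
Suppose $p^k<\frac12$ and $u^k>0$. For $l\ge k$, and as long as $u^l\ge u^k/2$,
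$$u^l-u^{l+1}\le C(p^l)^{1-2\gamma}(p^l-p^{l+1})/u^k.$$
By summation, there is $C_3$ such that $C_3(p^k)^{2-2\gamma}<(u^k)^2$ implies $\lim_l u^l>0$. Conversely, if this limit is positive, then $p^k\to0$ and the inequality eventually holds.

Fix a small $p^0$. The values $u^0\in[0,\frac14]$ that give a positive limit thus form a relatively open set containing $\frac14$. Those that give a negative limit form a relatively open set containing $0$. So some $u^0$ gives $u^k\downarrow0$.

If $u^k=o(k^{1-1/\gamma})$ for this sequence, then $(p^k)^{-\theta}\le C+C\sum_{l<k}u^l=o(k^{\theta/\gamma})$, and so $k^{1/\gamma}p^k\to\infty$. This is incompatible with $u^k\ge c\sum_{l\ge k}p^l$. □

**Proposition 2** *Let $\gamma\ge1$ and $\sigma\le\frac14$. There are a problem (1) with bounded $\Lambda$, a starting point, and feasible trial stepsizes with $\inf_k\alpha_0^k>0$ for which the Armijo iterates do not converge.*

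*Proof* Take $f=u(p-q)-p-q$ on $[0,1]^2\times[-4,4]$. At $u=\pm1$ the scaling factor of $u$ is $\nu=(3^{-2\gamma}+5^{-2\gamma})^{-1}>4$. The function $m(z)=2\sqrt{\omega(z)/\nu}$ is increasing on $(0,\frac12]$ and satisfies $m(z)<z$. Starting from $z_0=\frac12$, consider the recursion
$$z_{k+1}=z_k-h_k,\qquad h_k(h_k+h_{k+1})=m(z_k)^2,$$
and put $\lambda_k=h_k/m(z_k)$. If $\lambda_k\in[\frac12,1]$, then $0<z_{k+1}<z_k$ and
$$\lambda_{k+1}=(\lambda_k^{-1}-\lambda_k)\,m(z_k)/m(z_{k+1}).$$
This is $0$ when $\lambda_k=1$ and exceeds $1$ when $\lambda_k=\frac12$. By continuity there are nested compact intervals of values $\lambda_0$, the $k$th of which is mapped onto $[\frac12,1]$ by $\lambda_k$. Choose $\lambda_0$ in their intersection.

Let $(p^k,q^k,u^k)$ be $(z_{k+1},z_k,1)$ for even $k$ and $(z_k,z_{k+1},-1)$ for odd $k$. These interior points satisfy (2) with $\alpha^k=2/(\nu h_k)\ge2/\nu$. The gain in $f$ is $2h_k$. The linearized gain is $4h_k+2h_{k+1}$, which is at most $8h_k$ because $h_{k+1}\le m(z_k)\le2h_k$. So the Armijo rule accepts $\alpha_0^k=\alpha^k$, while $u^k=(-1)^k$. □

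Together with [16, Theorem 2(b)], this shows that iterate convergence is guaranteed under the hypotheses of [16, Theorem 2(a)] alone exactly when $\gamma<1$.

## Appendix A

Here $\gamma\ge1$, and we prove (11). Call a vector $v\ge0$ with support $J$ *balanced* if there are $z\in\Omega$ and a set $F$ disjoint from $J$ such that $(z,v)\in\Sigma_{F,J}$ and
$$\sum_{j\in J}\hat a_jv_j^{-1/\theta}=0\quad\text{for every direction }(a,\hat a)\text{ of }\Sigma_{F,J}.$$
By strict monotonicity of $\tau^{-1/\theta}$, each pair $(F,J)$ gives at most one balanced vector. So there are finitely many. By (8), the cluster set of $\{w^k\}$ is connected. It therefore suffices to show that every cluster point of $\{w^k\}$ is balanced, which we do in Lemmas 5 and 6.

The first lemma uses a rescaled objective in the spirit of the control functions of Kurdyka, Mostowski and Parusiński [8]. A correction term is needed because Armijo steps need not be small.

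**Lemma 4** *If $\gamma>1$, then $\sum_k\|s^k-w^k\|^2/t^k<\infty$.*

*Proof* We omit the superscript $k$ and mark index $k+1$ by $+$. Let $P$ be the orthogonal projector onto $\ker AX^\gamma$, and let $M=PX^\gamma QX^\gamma P$. Then $\eta=-PX^\gamma\nabla f(x)$. Since $X^\gamma P=(I-WA^\top(AWA^\top)^{-1}A)X^\gamma$, Lemma 1(a) gives
$$\|Mv\|\le C\|X^\gamma v\|\qquad\forall v.\tag{25}$$
The matrix $(X^+)^\gamma X^{-\gamma}=I+O(\|\eta\|)$ maps the range of $P^+$ onto that of $P$. Hence $P^+-P$ and $M^+-M$ are $O(\|\eta\|)$, and
$$\eta^+=(I+\alpha M)\eta+O(\|\eta\|^2),\qquad\Delta^+-\Delta=-\alpha\eta^\top(I+\tfrac\alpha2M)\eta.$$

Let $\kappa=t^\nu$ with $\nu=\min\{\frac1{6\theta},\frac{\theta-1}{4\theta}\}$, and put
$$V=(I+\kappa^2M^2)^{-1},\qquad Z=\tfrac12\kappa^2MV,\qquad q=\eta^\top Z\eta.$$
Then $2ZM=I-V$, $\|Z\|\le\kappa$ and $\|MV\|\le1/\kappa$. The map $Y\mapsto Y(I+Y^2)^{-1}=\operatorname{Re}(Y-\mathrm iI)^{-1}$ is $1$-Lipschitz on symmetric matrices, and $\|\eta\|=O(t^{-1/(2\theta)})$. So
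$$Z^+-Z=O\big(\kappa^2(\|\eta\|+1/t)\big)=O(1/\kappa).$$
It follows that $q^+-q=\alpha\eta^\top(I-V)(I+\frac\alpha2M)\eta+O(\|\eta\|^2/\kappa)$, and hence
$$(\Delta+q)^+-(\Delta+q)=-\alpha\eta^\top V\eta+O(\|\eta\|^2/\kappa).\tag{26}$$

Put $h=\sum_jx_j^{1-\theta}/(\theta(\theta-1))$, $\bar\eta=X^\gamma w$ and $\zeta=\eta-\bar\eta$. Then $h=O(t^{1-1/\theta})$, and direct calculation gives
$$\bar\eta^\top\eta=\frac{x^\top s}{\theta t},\qquad\|\bar\eta\|^2=\frac{(\theta-1)h}{\theta t^2},\qquad h^+-h=\frac\alpha\theta x^\top s+O(\|\eta\|^2).\tag{27}$$
By (25), $M\bar\eta=O(1/t)$, so $(I-V)\bar\eta=O(\kappa/t)$. Thus
$$\eta^\top V\eta\ge\zeta^\top V\zeta+2\bar\eta^\top\eta-\|\bar\eta\|^2-C\big(\|\eta\|^2/\kappa+\kappa^3/t^2\big).$$
Combining this with (26) and (27), we find that $U=\Delta+q+h/t$ satisfies
$$U^+-U\le-\alpha\zeta^\top V\zeta-\frac{\alpha}{\theta t}\Big(x^\top s+\frac ht\Big)+C\Big(\frac{\|\eta\|^2}\kappa+\frac{\kappa^3}{t^2}\Big).$$
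By Lemma 3(b), $x^\top s+h/t=U-q+O(\|\eta\|^{2/(1+\gamma)})$. Since $U$ is bounded and $q/t=O(\|\eta\|^2/\kappa)$,
$$(t^{1/\theta}U)^+-t^{1/\theta}U\le-\alpha t^{1/\theta}\zeta^\top V\zeta+Ct^{1/\theta}\Big(\frac{\|\eta\|^2}\kappa+\frac{\kappa^3}{t^2}+\frac{\|\eta\|^{2/(1+\gamma)}}t\Big).$$

By (9) and Hölder's inequality, the three error terms contribute
$$O(T^{-\nu}),\qquad O(T^{3\nu+1/\theta-1}),\qquad O\big(T^{-(\gamma-1)/(\theta(\gamma+1))}\big)$$
on the block starting at $T$. All three exponents are negative, so the errors are summable. Each block also contains an index with $\|\eta\|^2=O(T^{-1-1/\theta})$, where $t^{1/\theta}U\ge t^{1/\theta}q\ge-C$. Therefore $\sum_kt^{1/\theta}\zeta^\top V\zeta<\infty$.

Finally, the Cauchy–Schwarz inequality, (25) and (6) give, for each $j$,
$$\zeta^\top V\zeta\ge\frac{\zeta_j^2}{(V^{-1})_{jj}}\ge\frac{x_j^{2\gamma}(s_j-w_j)^2}{1+C\kappa^2x_j^{2\gamma}}\ge ct^{-1-1/\theta}(s_j-w_j)^2.\qquad\square$$

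**Lemma 5** *If $\gamma>1$, every cluster point of $\{w^k\}$ is balanced.*

*Proof* Let $w^{k_i}\to v$, $T_i=t^{k_i}$ and $J=\operatorname{supp}v$. By (8) and Lemma 4, $w^k\to v$ uniformly for $T_i\le t^k\le LT_i$, for any fixed $L$.

By Lemma 4, each of the blocks starting at $4^lT_i$, for $l=0,\dots,2^n$, contains an index at which $s^k-w^k\to0$ as $i\to\infty$. Pass to a subsequence on which the iterates at these indices converge. Two of the limits have the same support $F$. Call one of them $z$, and call the two indices $l_i<l_i'$. Then $(z,v)\in\Sigma_{F,J}$.

For a direction $(a,\hat a)$ of this set, Lemma 2, (7) and (9) give
$$\sum_{k=l_i}^{l_i'-1}\alpha^k\hat a^\top x^k=a^\top(y^{l_i'}-y^{l_i})-\sum_{k=l_i}^{l_i'-1}a^\top e^k=O(1).$$
By (6), the left side is $\sum_J\hat a_jv_j^{-1/\theta}+o(1)$ times a factor of exact order $T_i^{1-1/\theta}\to\infty$. Hence $v$ is balanced. □

**Lemma 6** *If $\gamma=1$, every cluster point of $\{w^k\}$ is balanced.*

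*Proof* Regard $x^k,s^k,w^k$ as step functions of $\tau=\log t^k$. For $k<l$, (5) and Lemma 3(a) give
$$|\log x_j^l-\log x_j^k|\le C\sqrt{(l-k)\Delta^k}\le C\sqrt{t^l/t^k-1}.\tag{28}$$
Recall that $w_j^k=1/(t^kx_j^k)$. By the Arzelà–Ascoli argument, every sequence of shifts $\tau_i\to\infty$ has a subsequence along which $(x,w)(\tau_i+\cdot)$ converges locally uniformly to a continuous *limit path* $(z,v)$ on $\mathbb R$. By (28), the supports $F$ of $z$ and $J$ of $v$ are constant along the path. They are disjoint because $x_j^kw_j^k\to0$.

We first analyze one limit path. By (8), $v$ is Lipschitz and $v+v'$ is the weak limit of the shifted $s$. So $(z,v+v')\in\Sigma_{F,J}$ almost everywhere. Lemma 2 and (7) give, for each direction $(a,\hat a)$ of this set,
$$\frac d{d\tau}\sum_{j\in F}\frac{a_j}{z_j}=\sum_{j\in J}\frac{\hat a_j}{v_j}.\tag{29}$$
Let $L$ be the space of first components $a$ of such directions. On $z(0)+L$, the map sending $z$ to the projection of $(1/z_j)_{j\in F}$ onto $L$ has a negative definite derivative. So (29) shows that $z$ is continuously differentiable.

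Choose an affine map $z\mapsto\hat s(z)$ on $z(0)+L$ with $(z,\hat s(z))\in\Sigma_{F,J}$. Then $(0,v+v'-\hat s(z))$ is a direction almost everywhere. For directions $(0,\hat a)$, (29) and its derivative give
$$\sum_J\hat a_j/v_j=0,\qquad\sum_J\hat a_jv_j'/v_j^2=0.$$
Hence $h=\sum_J\log v_j$ satisfies $h'=\sum_J\hat s_j(z)/v_j-|J|$, which is locally Lipschitz. Differentiate once more, and apply (29) to the direction $(z',\hat s(z)')$. This gives
$$h''+h'=-\sum_{j\in F}(z_j'/z_j)^2-\sum_{j\in J}(v_j'/v_j)^2\qquad\text{a.e.}\tag{30}$$
Thus $e^\tau h'$ is nonincreasing. If $h'(\tau_0)>0$, then $h'$ grows exponentially as $\tau\to-\infty$. This is impossible, since $|h(\tau+1)-h(\tau)|\le C$ by (28). Hence $h'\le0$. If $h'(\tau_0)=0$, then $h'$ vanishes on $(-\infty,\tau_0]$. By (30) the path is constant there, and by (29) the vector $v(\tau_0)$ is balanced.

Now let $J$ be maximal among the supports of cluster points of $\{w^k\}$, and put $h^k=\sum_J\log w_j^k$. Its upper limit is finite. Suppose its lower limit is smaller. Choose $\lambda<\lambda'$ strictly between the two, such that $\lambda$ is not the value of $\sum_J\log v_j$ at any balanced $v$.

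There are infinitely many passages of $h^k$ from below $\lambda$ to above $\lambda'$. In each, shift time to the last index with $h^k\le\lambda$. By (28), a limit path has $h(0)=\lambda$ and $h\ge\lambda$ on some interval $[0,\epsilon]$, and its $v$ has support $J$ by maximality. Then $h'(0)=0$, so $v(0)$ is balanced. This contradicts the choice of $\lambda$.

Hence $\{h^k\}$ has a finite limit. On every limit path, $v$ therefore has support $J$ and $h$ is constant, so $v(0)$ is balanced. Every cluster point of $\{w^k\}$ is $v(0)$ for some limit path. □

This completes the proof of (11).

## References

1. Adler, I., Monteiro, R.D.C.: Limiting behavior of the affine scaling continuous trajectories for linear programming problems. Math. Program. **50**, 29–51 (1991)
2. Alvarez, F., Bolte, J., Brahic, O.: Hessian Riemannian gradient flows in convex programming. SIAM J. Control Optim. **43**, 477–501 (2004)
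3. Bomze, I.M., Mertikopoulos, P., Schachinger, W., Staudigl, M.: Hessian barrier algorithms for linearly constrained optimization problems. SIAM J. Optim. **29**, 2100–2127 (2019)
4. Chen, H., Fan, J., So, A.M.-C.: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026)
5. Chen, H., So, A.M.-C.: On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035 (2026)
6. Dikin, I.I.: Iterative solution of problems of linear and quadratic programming. Soviet Math. Dokl. **8**, 674–675 (1967)
7. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
8. Kurdyka, K., Mostowski, T., Parusiński, A.: Proof of the gradient conjecture of R. Thom. Ann. Math. **152**, 763–792 (2000)
9. Lyubich, Y., Maistrowskii, G.D., Ol'khovskii, Yu.G.: Selection-induced convergence to equilibrium in a single-locus autosomal population. Probl. Inf. Transm. **16**, 66–75 (1980)
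10. Qian, X., Liao, L.-Z., Sun, J.: A matrix-free interior point continuous trajectory for linearly constrained convex programming. arXiv:2412.20141 (2024)
11. Saigal, R.: The primal power affine scaling method. Ann. Oper. Res. **62**, 375–417 (1996)
12. Stewart, G.W.: On scaled projections and pseudoinverses. Linear Algebra Appl. **112**, 189–193 (1989)
13. Sun, J.: A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions. Math. Program. **60**, 69–79 (1993)
14. Todd, M.J.: A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. Oper. Res. **38**, 1006–1018 (1990)
15. Tseng, P.: Convergence properties of Dikin's affine scaling algorithm for nonconvex quadratic minimization. J. Global Optim. **30**, 285–300 (2004)
16. Tseng, P., Bomze, I.M., Schachinger, W.: A first-order interior-point method for linearly constrained smooth optimization. Math. Program. **127**, 399–424 (2011)
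17. Tseng, P., Luo, Z.-Q.: On the convergence of the affine-scaling algorithm. Math. Program. **56**, 301–319 (1992)
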